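\documentclass[]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Real}{Re}

\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\title[An Elementary Proof for the Matrix Pencil Method]{An Elementary Proof of the Reconstruction Theorem for the Multivariate Matrix Pencil Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The multivariate matrix pencil method of Ehler, Kunis, Peter, and Richter recovers the nodes of an exponential sum from exact samples, provided that the sampling order $n$ is at least $K_d/q$. Here, $q$ is the minimal Euclidean distance between the nodes on the torus $\T^d\subset\C^d$. We give a short, self-contained proof of this theorem that uses only finite sums and needs no Ingham inequality. It yields $K_d=2\pi\sqrt d$, which is best possible for $d=1$ and optimal up to an absolute factor for all $d$.
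\end{abstract}

\keywords{exponential sum, matrix pencil method, Vandermonde matrix, simultaneous diagonalization, super-resolution}
\subjclass[2010]{65T40, 42C15, 30E05, 65F30}
\maketitle

\section{Introduction}
Prony's method and its relatives, such as the matrix pencil method \cite{HuSa90}, determine a sparse exponential sum from finitely many of its values. In $d$ variables, Ehler, Kunis, Peter, and Richter \cite{EKPR} form matrices $S_1,\ldots,S_d$ from the samples. Their main result, \cite[Thm.~2.1]{EKPR}, says that these matrices are simultaneously diagonalizable and that every joint eigenbasis reveals the nodes, as soon as the sampling order is large compared with the inverse separation of the nodes.

The difficult part of this theorem is that a multivariate Vandermonde matrix has full rank. In \cite{EKPR}, this fact is quoted from \cite{KMPO18,KPRO16}. The argument behind \cite{KPRO16} is that of \cite{KuPo07} and combines decay estimates for B-spline kernels with a packing bound and Gershgorin's theorem. The other route goes through Ingham inequalities, cf.~\cite{In36,KoLo05,PoTa13,KMPO18}. There, one builds a compactly supported function on $\R^d$ from derivatives of a convolution, controls the sign and the decay of its Fourier transform, and applies Poisson summation. The constant in \cite{KMPO18} additionally requires Legendre polynomials and estimates of the Gamma function. The later works \cite{KNS21,Li24} bound the smallest singular value for separated nodes along these lines.

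We shall prove the whole theorem, including the rank statement, with finite sums only. Ingham's method forces the off-diagonal entries of a weighted Gram matrix to vanish. Our point is that it suffices to make them \emph{nonpositive}, and that one explicit trigonometric polynomial does so. Its properties follow from the addition theorem for the sine. The remaining linear algebra reduces to one matrix identity and one nonzero term of a determinant. Nothing is lost in the constant: we obtain $K_d=2\pi\sqrt d$, whereas the conditions in \cite{KMPO18,KPRO16} lead to an additional factor that grows with $d$.

The ingredients have a history in other fields. Polynomials with our sign pattern underlie the linear programming bounds for codes and packings. Building them from the square of an eigenfunction goes back to \cite{MRRW77}, see \cite{BaNo06,NaSa09} for the spectral formulation and Yudin \cite{Yu89} for packings of the torus. The functions in \cite{KoLo05,KMPO18} have a similar shape, with space and frequency interchanged. Our use of the signs is a version of the classical fact that pairwise obtuse vectors in an open half-space are linearly independent, cf.~\cite[\S 10.1]{Hu72}. We are not aware of an earlier combination of these two ideas for Vandermonde matrices. The factorization of the sample matrices and the choice of the diagonalizing matrix follow \cite{KPRO16,EKPR}.

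The note is organized as follows. Section~\ref{sec:sim} contains the theorem, its proof, and a discussion of the constant. For completeness, Section~\ref{sec:random} gives a short derivation of the probabilistic estimate that accompanies the theorem in \cite{EKPR}.

\section{Recovering exponential sums from their samples}
We write $\langle x,y\rangle=\sum_{\ell}x_\ell\overline{y_\ell}$ and $\|\cdot\|$ for the standard inner product and norm on $\C^d$. Further, $e_1,\ldots,e_d$ are the unit vectors, $\one=(1,\ldots,1)$, and $\T^d=\{w\in\C^d:|w_1|=\ldots=|w_d|=1\}$. Quotients of points in $\T^d$ are taken entrywise, and $w^k=w_1^{k_1}\cdots w_d^{k_d}$.

Fix distinct $t_1,\ldots,t_M\in[0,1)^d$ and nonzero $c_1,\ldots,c_M\in\C$. In terms of the nodes $z_j:=(\e^{-2\pi\ii t_{j,1}},\ldots,\e^{-2\pi\ii t_{j,d}})\in\T^d$, the exponential sum and its separation are
\begin{equation*}
f(k):=\sum_{j=1}^M c_jz_j^k,\quad k\in\Z^d,\qquad\qquad q:=\min_{i\neq j}\|z_i-z_j\|,
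\end{equation*}
with $q:=\infty$ if $M=1$.

\subsection{Recovery by simultaneous diagonalization}\label{sec:sim}
Given $n\in\N$, put $I_n:=\{0,\ldots,n\}^d$ and $N:=(n+1)^d$, and arrange the samples in the $N\times N$ matrices
\begin{equation*}
T:=\big(f(k-l)\big)_{k,l\in I_n},\qquad T_\ell:=\big(f(k-l+e_\ell)\big)_{k,l\in I_n},\quad \ell=1,\ldots,d.
\end{equation*}
When $T$ has rank $M$, let $T=U\Sigma V^*$ be any reduced singular value decomposition. Thus, $U,V\in\C^{N\times M}$ have orthonormal columns and $\Sigma\in\R^{M\times M}$ is diagonal and positive definite. We then set
\begin{equation*}
S_\ell:=U^*T_\ell V\Sigma^{-1},\quad \ell=1,\ldots,d.
\end{equation*}
The next statement is \cite[Thm.~2.1]{EKPR} with the explicit constant $K_d=2\pi\sqrt d$.

\begin{thm}\label{th:main}
Suppose that $n\geq 2\pi\sqrt d/q$. Then the rank of $T$ is $M$, and the matrices $S_1,\ldots,S_d$ can be diagonalized simultaneously. For every invertible $W$ that diagonalizes all of them, there is a permutation $\tau$ of $\{1,\ldots,M\}$ with
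\begin{equation*}
W^{-1}S_\ell W=\diag\big(\langle z_{\tau(1)},e_\ell\rangle,\ldots,\langle z_{\tau(M)},e_\ell\rangle\big),\quad \ell=1,\ldots,d.
\end{equation*}
\end{thm}

\begin{proof}
The first two steps show that the Vandermonde matrix
\begin{equation*}
B:=\big(z_j^k\big)_{k\in I_n,\ j=1,\ldots,M}\in\C^{N\times M}
\end{equation*}
is injective. This is clear for $M=1$, so we assume $M\geq2$ in these steps.

\smallskip
\emph{Step 1: A polynomial with nonnegative coefficients.}
Since $q\leq2\sqrt d$, we have $m:=\lfloor n/2\rfloor\geq1$. The angle $\theta:=\pi/(m+1)$ satisfies $\theta<2\pi/n\leq q/\sqrt d$, so that
\begin{equation*}
\gamma:=q^2-2d(1-\cos\theta)\geq q^2-d\theta^2>0.
\end{equation*}
Let $a_k:=\prod_{\ell=1}^d\sin(k_\ell\theta)>0$ for $k\in\{1,\ldots,m\}^d$, and $a_k:=0$ for all other $k\in\Z^d$. Then
\begin{equation}\label{eq:sine}
a_{k-e_\ell}+a_{k+e_\ell}\geq2\cos(\theta)\,a_k,\quad k\in\Z^d,\quad \ell=1,\ldots,d.
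\end{equation}
Indeed, on $\{1,\ldots,m\}^d$ equality holds by the addition theorem and $\sin0=\sin((m+1)\theta)=0$, and elsewhere the right-hand side is zero. We define
\begin{equation*}
g(w):=\sum_k a_kw^k,\qquad p(w):=\big(q^2-\|w-\one\|^2\big)\,|g(w)|^2,\quad w\in\T^d.
\end{equation*}
Because $\|w-\one\|^2=2d-\sum_\ell(w_\ell+w_\ell^{-1})$, the coefficient of $w^k$ in $(q^2-\|w-\one\|^2)g(w)$ is
\begin{equation*}
b_k:=(q^2-2d)a_k+\sum_{\ell=1}^d(a_{k-e_\ell}+a_{k+e_\ell}).
\end{equation*}
It vanishes outside $\{0,\ldots,m+1\}^d$, and \eqref{eq:sine} gives $b_k\geq\gamma a_k\geq0$. Multiplication by $\overline{g(w)}=\sum_k a_kw^{-k}$ therefore leads to
\begin{equation}\label{eq:p}
p(w)=\sum_{k\in\{-m,\ldots,m\}^d}p_kw^k,\qquad p_k\geq0,\qquad p_0=\sum_k a_kb_k>0.
\end{equation}

\smallskip
\emph{Step 2: Passing to absolute values.}
For $u\in\C^M$, expanding the squares yields
\begin{equation*}
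Q(u):=\sum_{k\in\{-m,\ldots,m\}^d}p_k\Big|\sum_{j=1}^M u_jz_j^k\Big|^2=\sum_{i,j=1}^M p(z_i/z_j)\Real(u_i\overline{u_j}),
\end{equation*}
where we have used that $p$ is real-valued. If $i\neq j$, then $\|z_i/z_j-\one\|=\|z_i-z_j\|\geq q$ and hence $p(z_i/z_j)\leq0$. Replacing each $u_j$ with $|u_j|$ thus keeps the diagonal terms on the right and does not increase the others. By \eqref{eq:p}, we may then drop all terms with $k\neq0$ on the left, so that
\begin{equation}\label{eq:Q}
Q(u)\geq Q(|u_1|,\ldots,|u_M|)\geq p_0\Big(\sum_{j=1}^M|u_j|\Big)^2.
\end{equation}
Now let $Bx=0$ and put $u_j:=x_jz_j^{m\one}$. Since $k+m\one\in I_n$ for all $k\in\{-m,\ldots,m\}^d$, we have $Q(u)=0$, and \eqref{eq:Q} forces $x=0$.

\smallskip
\emph{Step 3: Diagonalization.}
With $D:=\diag(c_1,\ldots,c_M)$ and $Z_\ell:=\diag(\langle z_1,e_\ell\rangle,\ldots,\langle z_M,e_\ell\rangle)$, the definition of $f$ reads
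\begin{equation*}
T=BDB^*,\qquad T_\ell=BZ_\ell DB^*.
\end{equation*}
As $B$ is injective and $DB^*$ is surjective, $T$ has rank $M$. The square matrices $X:=U^*B$ and $Y:=DB^*V\Sigma^{-1}$ satisfy $XY=U^*TV\Sigma^{-1}=\id$. Therefore,
\begin{equation}\label{eq:similar}
S_\ell=XZ_\ell Y=XZ_\ell X^{-1},\quad \ell=1,\ldots,d.
\end{equation}

Finally, suppose that all $\Lambda_\ell:=W^{-1}S_\ell W$ are diagonal. Then $R:=X^{-1}W$ is invertible and $Z_\ell R=R\Lambda_\ell$. Some term in the Leibniz formula for $\det R$ is nonzero, so there is a permutation $\tau$ with $R_{\tau(j),j}\neq0$ for all $j$. Comparing the entries at position $(\tau(j),j)$ in $Z_\ell R=R\Lambda_\ell$ gives $(\Lambda_\ell)_{j,j}=\langle z_{\tau(j)},e_\ell\rangle$ for all $j$ and $\ell$.
\end{proof}

The following two remarks concern the size of the constant and are not needed for the proof.

\begin{remark}
For the value of $K_d$, the paper \cite{EKPR} refers to \cite{KMPO18,KPRO16}. These works use the wrap-around distance
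\begin{equation*}
\rho:=\min_{i\neq j}\,\min_{r\in\Z^d}\|t_i-t_j+r\|_\infty
\end{equation*}
and give full rank if $n\rho>\kappa_d$. One may take $\kappa_d=2d$ by \cite{KPRO16,KuPo07}. By \cite[Cor.~2.5]{KMPO18}, one may take $\kappa_d=3+2\log d$ or the smaller values tabulated there, for instance, about $1.0$, $1.4$, $1.7$ for $d=1,2,3$. All of these are at least $1$. The inequality $q\leq2\pi\sqrt d\,\rho$, whose constant cannot be lowered, converts them into $K_d=2\pi\sqrt d\,\kappa_d$. Hence, Theorem~\ref{th:main} contains \cite[Thm.~2.1]{EKPR} for each of these choices. This comparison concerns the Euclidean separation $q$ that appears in the theorem. We do not claim to recover the logarithmic condition on $\rho$ itself.
\end{remark}

\begin{remark}
Suppose that the theorem holds with some constant $K_d$ in place of $2\pi\sqrt d$. Then $nq\geq K_d$ implies $M\leq(n+1)^d$. For $d=1$, the $n+2$ roots of unity of order $n+2$ violate the latter inequality and satisfy $nq=2n\sin(\frac{\pi}{n+2})\to2\pi$. Thus, $K_1\geq2\pi$.

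For general $d$, take a maximal set of nodes with mutual distances at least $K_d/n$. The balls of radius $K_d/n$ around these nodes cover $\T^d$. We have $|\e^{2\pi\ii s}-1|\geq4|s|$ for $|s|\leq\frac12$, and the unit ball of $\R^d$ has volume at most $(2\pi\e/d)^{d/2}$. Comparing normalized volumes, we obtain
\begin{equation*}
1\leq(n+1)^d\Big(\frac{2\pi\e}{d}\Big)^{d/2}\Big(\frac{K_d}{4n}\Big)^d.
\end{equation*}
Letting $n\to\infty$ shows $K_d\geq\sqrt{8d/(\pi\e)}>0.96\sqrt d$, so that the order $\sqrt d$ is optimal.
\end{remark}

\subsection{Random linear combinations}\label{sec:random}
We keep the assumption $n\geq2\pi\sqrt d/q$. The algorithm in \cite{EKPR} finds $W$ from the single matrix $C_\mu:=\sum_{\ell=1}^d\overline{\mu_\ell}S_\ell$, where $\mu\in\C^d$. By \eqref{eq:similar},
\begin{equation*}
C_\mu=X\diag\big(\lambda_1(\mu),\ldots,\lambda_M(\mu)\big)X^{-1},\qquad \lambda_j(\mu):=\langle z_j,\mu\rangle.
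\end{equation*}
This yields \cite[Cor.~2.2]{EKPR} at once.

\begin{corollary}
Assume that $C_\mu$ has $M$ distinct eigenvalues. Then every invertible $W$ that diagonalizes $C_\mu$ diagonalizes each of $S_1,\ldots,S_d$.
\end{corollary}
\begin{proof}
The eigenspaces of $C_\mu$ are the lines spanned by the columns of $X$. Hence, each column of $W$ is a multiple of a column of $X$, and \eqref{eq:similar} applies.
\end{proof}

It remains to estimate the eigenvalue gaps for random $\mu$. The second bound below is \cite[Thm.~2.5]{EKPR}. The first one is also known, see \cite[Lemmas~4.3 and~4.4]{HKP24} and the reference given there, and we include a standard argument for it.

\begin{thm}
Let $\mu$ be uniformly distributed on the unit sphere $\Sph_\C^{d-1}$ of $\C^d$. For $i\neq j$ and $\epsilon\in[0,1]$, the probability $P$ of the event
\begin{equation*}
|\lambda_i(\mu)-\lambda_j(\mu)|<\epsilon\|z_i-z_j\|
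\end{equation*}
satisfies $P\leq(d-1)\epsilon^2$ and $P\leq2\sqrt{d/\pi}\,\epsilon$.
\end{thm}
\begin{proof}
Unitary invariance gives $P=\mathbb P(|\mu_1|<\epsilon)$. The first bound is trivial if $d=1$ or $\epsilon=1$. Otherwise, we realize $\mu$ as a normalized standard complex Gaussian vector, so that $|\mu_1|^2=E_1/(E_1+\ldots+E_d)$ with independent standard exponential variables $E_\ell$. For $s:=\epsilon^2/(1-\epsilon^2)$, we get
\begin{align*}
1-P&=\mathbb P\big(E_1\geq s(E_2+\ldots+E_d)\big)=\mathbb E\,\e^{-s(E_2+\ldots+E_d)}\\
&=(1+s)^{1-d}=(1-\epsilon^2)^{d-1}\geq1-(d-1)\epsilon^2.
\end{align*}
The second bound follows from $P\leq\sqrt P\leq\sqrt{d-1}\,\epsilon$ and $\pi<4$.
\end{proof}

\section*{Conclusion}
For exact samples, the reconstruction theorem of the multivariate matrix pencil method follows from the signs of one trigonometric polynomial and a few lines of linear algebra. The proof needs no external rank result. It works under the condition $nq\geq2\pi\sqrt d$ on the Euclidean separation of the nodes, whose dependence on the dimension is optimal up to an absolute factor.

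\end{document}
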